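# Generalized Nash equilibrium problems with subanalytic data and a quadratically convergent Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract** Facchinei, Fischer and Piccialli proved local Q-quadratic convergence to a KKT point of a generalized Nash equilibrium problem, assuming Lipschitz second derivatives, strict complementarity and an error bound. We show that for subanalytic data a quadratic rate needs none of these conditions. Let the data be continuous and subanalytic, and let the game be solvable and either player convex or have a known bound on the diameters of its feasible sets. Then a Newton-type method using only function values converges, after finitely many restarts, Q-quadratically to an equilibrium. For continuously differentiable subanalytic data, a version using first derivatives solves every solvable KKT system at the same rate. Each iteration of the final run takes one matrix factorization and a fixed number of evaluations and exact arithmetic operations. This number and the work spent on restarts depend on the game, and we give no bound for them. The matrices have exponential order in general; in two cases we reduce the order to the number of variables.

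**Keywords** Generalized Nash equilibrium · Quadratic convergence · Subanalytic function · Nonsmooth game · Nonisolated solution

**Mathematics Subject Classification** 90C30 · 91A10 · 90C56 · 32B20

## 1 Introduction

We study the generalized Nash equilibrium problem (GNEP) with $N$ players. Player $\nu$ chooses the block $x^\nu\in\mathbb R^{n_\nu}$ of a vector $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ and faces the problem

$$\text{minimize}_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{subject to}\quad x^\nu\in X_\nu(x^{-\nu}):=\{x^\nu: g^\nu(x^\nu,x^{-\nu})\le0\}.\tag{1}$$

We call $\theta_\nu:\mathbb R^n\to\mathbb R$ and $g^\nu:\mathbb R^n\to\mathbb R^{m_\nu}$ the *data*. A point $x$ is a *solution*, or equilibrium, if every block $x^\nu$ is a global minimizer of (1).

Shared constraints tend to make solutions nonisolated, which rules out the classical Newton theory. For this "hard case", Facchinei, Fischer and Piccialli [13, Theorem 5], building on [28], proved that a Levenberg–Marquardt method converges Q-quadratically to a Karush–Kuhn–Tucker (KKT) point. They assume locally Lipschitz second derivatives and a start near a KKT point at which strict complementarity and a Lipschitzian error bound hold.

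These assumptions have since been weakened. Error bounds without strict complementarity appear in [8,18]. The LP-Newton method [12] and constrained Levenberg–Marquardt methods converge quadratically under a piecewise error bound [15], and a recent sequential linear complementarity method does so under semistability and hemistability [7]. For related problems, superlinear convergence is known under Hölderian error bounds with exponent above $1/2$ [20] and for sharp semismooth functions [4]. All these results restrict the degeneracy of the solution. Deflation [17,21] treats arbitrarily singular solutions, but it applies to polynomial or analytic equations and uses their higher derivatives.

Our aim is to show that, for subanalytic data, neither degeneracy nor nonsmoothness prevents a quadratic rate. This class contains all real analytic functions, all continuous semialgebraic functions, and their compositions. We prove the following.

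- For continuous subanalytic data and a solvable game that is player convex or has a known bound on the diameters of its feasible sets, function values suffice for Q-quadratic convergence to an equilibrium (Theorem 1). Derivatives and multipliers need not exist.
- For continuously differentiable subanalytic data, solvability of the KKT system suffices for Q-quadratic convergence to a KKT point (Theorem 2). No strict complementarity, error bound, second derivatives or good starting point is required.

The main new step is Proposition 1. It shows that every continuous subanalytic min–max problem on a box has a solution that is the endpoint of a path of *nonsingular* zeros of a square system built from function values alone.

The other ingredients have known origins. Obtaining regular paths from Sard's theorem is the idea of probability-one homotopies [5]. Extrapolating a Puiseux expansion is the power series endgame of Morgan, Sommese and Wampler [23]; see [19] for a superlinear endgame in corank one and [2,22] for central paths in semidefinite optimization. Trying countably many hypotheses until one is never refuted is identification by enumeration [16].

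Our results concern the attainable rate, and we do not propose the method for practical use. It begins with a finite search whose length we cannot bound, and its work per iteration depends on the game. The theorem in [13] needs no subanalyticity, and its method is far cheaper where it applies. Some restriction on the data is to be expected once regularity is dropped: for infinitely differentiable scalar equations with zeros of arbitrary multiplicity, the linear rate of bisection is nearly optimal [26].

Section 2 collects definitions and known facts. Section 3 describes the method and states the main theorems. Section 4 proves them and treats two cases with small linear systems. Section 5 returns to the internet switching model of [13].

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(z,\rho)$ for a closed ball, $\Pi_Q$ for the projection onto $Q$, and $J_zH$ for a partial Jacobian. Boxes are compact unless called open, and a rational box has rational vertices. "For small $t$" means for all $t$ in some interval $(0,t_0)$.

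## 2 Definitions, assumptions and known facts

Let $m:=\sum_\nu m_\nu$ and stack all constraints in $g$. For differentiable data, the KKT system of the GNEP is

$$\Phi(x,\lambda):=\begin{pmatrix}\mathbf L(x,\lambda)\\ \min\{-g(x),\lambda\}\end{pmatrix}=0,\qquad \mathbf L:=\big(\nabla_{x^\nu}\theta_\nu+\nabla_{x^\nu}g^\nu\,\lambda^\nu\big)_{\nu=1}^N .$$

Its solution set is denoted by $Z$. The GNEP is *player convex* if $\theta_\nu$ and all $g_i^\nu$ are convex in $x^\nu$.

We call a set *definable* if it is globally subanalytic, and a map definable if its graph is. A continuous function on $\mathbb R^s$ is *subanalytic* if its restriction to every box is definable. We use the following standard facts [9–11].

**(F1)** Semialgebraic sets are definable, and so is every set described by a first-order formula in terms of definable sets. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection.

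**(F2)** Definable maps do not increase dimension. A definable subset of $\mathbb R^e\times\mathbb R^s$ whose sections over $\mathbb R^e$ have dimension at most $k$ has dimension at most $e+k$. For a definable subset of $\mathbb R^s$, having dimension less than $s$, having measure zero, and being nowhere dense are equivalent. We call such a set *thin*.

**(F3)** A definable map on an open set is $C^2$ outside a relatively closed thin set.

**(F4)** A definable function $\varphi$ on $(0,t_0)$ has, for small $t$, a convergent expansion $\sum_{i\ge i_0}a_it^{i/c}$ with integers $i_0$ and $c\ge1$. In particular, a positive $\varphi$ satisfies $t^q<\varphi(t)<t^{-q}$ for some integer $q$ and small $t$.

**(F5)** (Łojasiewicz inequality) Let $G,V\ge0$ be continuous and definable on a compact set, and let $G$ vanish wherever $V$ does. Then $G^q\le MV$ for some positive integers $q,M$.

**Assumption A** The data are continuous and subanalytic.

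**Assumption B** Either the GNEP is player convex, in which case we put $R:=1$, or an integer $R\ge1$ is known that bounds the diameters of all sets $X_\nu(x^{-\nu})$.

Assumption A holds throughout. Assumption B is not needed for the results on the KKT system. Arithmetic operations, comparisons and function evaluations are taken to be exact. No formulas for the data need to be known.

## 3 A Newton method for subanalytic GNEPs: general description

### 3.1 Test functions

Fix a box $Y\subset\mathbb R^{n'}$. A *test function* is a continuous subanalytic function $W:\mathbb R^n\times\mathbb R^{n'}\to[0,\infty)$. We put

$$\mathcal S(W):=\{x: W(x,u)=0\ \text{ for all }u\in Y\}.$$

We allow $n'=0$, in which case $u$ is absent.

For the GNEP let $Y:=[-R,R]^n$. The infeasibility of player $\nu$ and the truncated gain from a deviation are

$$V_\nu(x):=\sum_i\max\{0,g_i^\nu(x)\},\qquad G_\nu(x,u):=\Pi_{[0,1]}\big(\theta_\nu(x)-\theta_\nu(x^\nu+u^\nu,x^{-\nu})\big).$$

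For a box $Q\subset\mathbb R^n$ and an integer $\kappa\ge1$ define

$$W_{Q,\kappa}(x,u):=\|x-\Pi_Qx\|^2+\sum_\nu V_\nu(x)+\sum_\nu\max\{0,\ G_\nu(x,u)^\kappa-\kappa V_\nu(x^\nu+u^\nu,x^{-\nu})\}.$$

The next lemma is a form of the subanalytic exact penalty principle [6,27].

**Lemma 1** *Under Assumptions A and B, $\bigcup_\kappa\mathcal S(W_{Q,\kappa})$ is the set of solutions of the GNEP in $Q$.*

*Proof* A point of $\mathcal S(W_{Q,\kappa})$ lies in $Q$, is feasible, and admits no improving feasible deviation with $u\in Y$. If the diameters are at most $R$, there are no other feasible deviations. In the player convex case, any improving feasible deviation can be shortened to one in $Y$. So the point is a solution.

Conversely, let $x\in Q$ be a solution. Then $G_\nu(x,\cdot)$ vanishes wherever $u\mapsto V_\nu(x^\nu+u^\nu,x^{-\nu})$ does. Since $G_\nu\le1$, (F5) gives $x\in\mathcal S(W_{Q,\kappa})$ for large $\kappa$. □

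### 3.2 The tree system

If $\mathcal S(W)$ meets $Q$, its points in $Q$ are the solutions of $\min_{x\in Q}\max_{u\in Y}W(x,u)$. We view this as $r:=n+n'$ nested scalar problems. In each of them we replace the optimizer by two nearby points, whose distance and difference in value are prescribed.

Write $Q\times Y=\prod_{j=1}^r[\alpha_j,\beta_j]$ and $w:=W\circ\Pi_{Q\times Y}$. Put $\sigma_j:=-1$ for $j\le n$ and $\sigma_j:=1$ for $j>n$.

There is one scalar unknown $z_\omega$ for each binary word $\omega$ of length $1\le|\omega|\le r$. Let $y_\omega\in\mathbb R^{|\omega|}$ list the unknowns of the nonempty prefixes of $\omega$; for instance, $y_{011}=(z_0,z_{01},z_{011})$. Put

$$\operatorname{val}(\omega):=w(y_{\omega0\cdots0}),$$

where $\omega$ is padded with zeros to length $r$. For $1\le j\le r$ and each word $\omega$ of length $j-1$, form the two functions

$$z_{\omega1}-z_{\omega0},\qquad \sigma_j\big(\operatorname{val}(\omega0)-\operatorname{val}(\omega1)\big)+\max\{0,z_{\omega1}-\beta_j\}.\tag{2}$$

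Together they define the *tree map* $P_{W,Q}:\mathbb R^d\to\mathbb R^d$, where $d=2^{r+1}-2$. It is continuous and definable, and one evaluation needs $2^r$ values of $W$. We order the unknowns so that the $n$ components of $y_{0^n}$ come first, where $0^n$ is the word of $n$ zeros.

*Example 1* Let $n=r=1$, $Q=[0,1]$ and $W(x)=|x-x^*|$ with $0<x^*<1$. For small $t$, the system $P_{W,Q}(z)=(t,t^2)$ has the solution

$$z_0=x^*-\tfrac12(t-t^2),\qquad z_1=x^*+\tfrac12(t+t^2).$$

Near this solution the system is smooth and nonsingular, although both unknowns tend to the kink of $W$.

### 3.3 The method and its convergence

Let $H:\mathbb R^d\times(0,1)\to\mathbb R^d$ and integers $c,\ell\ge1$ be given. For $z\in\mathbb R^d$ and $s\in(0,1)$ put

$$t:=s^c,\qquad h:=t^\ell,\qquad p:=3c\ell.$$

The *step* $\mathcal E(z,s)$ is computed as follows.

1. Factorize the matrix $A$ with columns $(H(z+he_i,t)-H(z,t))/h$, where the $e_i$ are the unit vectors.
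2. For $j=0,\dots,p-1$ put $s_j:=s(1-jh/p)$. Starting from $z$, apply $6p$ times the simplified Newton map $y\mapsto y-A^{-1}H(y,s_j^c)$. Call the result $y^j$.
3. Return the value at $s^2$ of the polynomial of degree less than $p$ that interpolates the pairs $(s_j,y^j)$.

The method works with a countable family $\mathcal F$ of pairs $(P,W)$. Here $P:\mathbb R^d\times(0,1)\to\mathbb R^d$ is continuous and definable, $d\ge n$, and $W$ is a test function. Tree maps are regarded as constant in $t$.

A *guess* consists of a pair $(P,W)\in\mathcal F$, a polynomial vector $b\in\mathbb Q[t]^d$, integers $c,\ell\ge1$, and a point $z^0\in\mathbb Q^d$. Fix an enumeration of all guesses. Fix also a sequence $\{u^k\}\subset Y$ that accumulates at every point of $Y$, for example the points of successively finer grids.

> **Newton Method IV**
>
> Take the next guess. Put $H(z,t):=P(z,t)-b(t)$ and $\delta_{-1}:=1/(2\ell)$. For $k=0,1,\dots$ compute
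> $$z^{k+1}:=\mathcal E\big(z^k,2^{-\ell2^k}\big),\qquad\delta_k:=\|x^{k+1}-x^k\|,$$
> where $x^k$ consists of the first $n$ components of $z^k$. Abandon this run and restart with the next guess if $A$ is singular or one of the following tests fails:
> $$\delta_k\le\ell\,\delta_{k-1}^2,\qquad W(x^k,u^k)\le2^{-k}.\tag{3}$$

The name continues the numbering in [13]. An iteration needs one factorization, $d+1+6p^2$ values of $P$, one value of $W$, and a number of arithmetic operations bounded independently of $k$.

In the next two theorems, $O$ is an open box whose sides may be unbounded. It can be a small neighborhood of a given solution or the whole space.

**Theorem 1** *Let Assumptions A and B hold, and let $O\subseteq\mathbb R^n$ contain a solution of the GNEP. Let $\mathcal F$ consist of the pairs $(P_{W,Q},W)$ with $W=W_{Q,\kappa}$, where $\kappa\ge1$ and $Q\subset O$ is a rational box. Then Newton Method IV restarts only finitely often. The iterates of its last run converge to a solution $\hat x\in O$, and, with the parameter $\ell$ of that run,*

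$$\|x^{k+1}-\hat x\|\le3\ell\,\|x^k-\hat x\|^2\qquad\text{for all }k\ge0.\tag{4}$$

*In particular, accuracy $\varepsilon$ is reached with $O(\log\log(1/\varepsilon))$ values of the data and arithmetic operations as $\varepsilon\downarrow0$. The implied constant depends on the game, on $O$ and on the fixed enumerations.*

For the KKT system we let $(x,\lambda)$ play the role of $x$, take $n'=0$, and use

$$W_Q(x,\lambda):=\|(x,\lambda)-\Pi_Q(x,\lambda)\|^2+\|\Phi(x,\lambda)\|^2 .$$

**Theorem 2** *Let the data be continuously differentiable and subanalytic, and let $O\subseteq\mathbb R^{n+m}$ meet $Z$. Let $\mathcal F$ consist of the pairs $(P_{W_Q,Q},W_Q)$ with rational boxes $Q\subset O$. Then Newton Method IV, which now evaluates only $\Phi$, restarts only finitely often. The iterates of its last run converge Q-quadratically to a point of $Z\cap O$.*

## 4 A Newton method for subanalytic GNEPs: analysis

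### 4.1 Regular paths

**Definition 1** Let $H:\mathbb R^d\times(0,1)\to\mathbb R^d$ be continuous and definable. A *regular path* of $H$ is a bounded definable map $\zeta:(0,t_0)\to\mathbb R^d$ such that, for each $t$, $H(\zeta(t),t)=0$, the map $H$ is $C^2$ near $(\zeta(t),t)$, and $J_zH(\zeta(t),t)$ is nonsingular.

By (F4), a regular path has a limit as $t\downarrow0$. No regularity is required at this limit.

**Lemma 2** *Let $P:\mathbb R^d\times(0,1)\to\mathbb R^d$ be continuous and definable, and let $S\subset\mathbb R^d$ be thin.*

*(a) Let $U_t\subset\mathbb R^d$ be a uniformly bounded definable family with $0\in\operatorname{int}P(U_t,t)$ for small $t$. Then, for some integer $L\ge1$ and some $a\in\mathbb Q^d$, the map $P-t^La$ has a regular path with $\zeta(t)\in U_t\setminus S$.*

*(b) If $P$ has a regular path, then for suitable $L$ and $a$ as above, $P-t^La$ has a regular path that avoids $S$ and has the same limit.*

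*Proof* (a) The supremum of the radii $\rho\le1$ with $\mathbb B(0,\rho)\subset P(U_t,t)$ is a positive definable function of small $t$. By (F4) there is $L$ with $\mathbb B(0,t^L)\subset P(U_t,t)$ for small $t$.

Let $\Sigma$ be the set of points $(z,t)$ such that $z\in S$, or $P$ is not $C^2$ near $(z,t)$, or $J_zP(z,t)$ is singular. Put $\Gamma(z,t):=(t^{-L}P(z,t),t)$. The points of the first two kinds form a thin set, so their image under $\Gamma$ is thin. The remaining points of $\Sigma$ are critical points of $\Gamma$ in an open set where $\Gamma$ is $C^2$. By Sard's theorem, $\Gamma(\Sigma)$ is therefore thin in $\mathbb R^{d+1}$.

The set of all $a$ for which $\{t:(a,t)\in\Gamma(\Sigma)\}$ contains an interval is definable, and it has measure zero by Fubini's theorem. Choose a rational $a\in\mathbb B(0,1)$ outside this thin set. By (F1), only finitely many $t$ satisfy $(a,t)\in\Gamma(\Sigma)$. Thus, for small $t$, the equation $P(z,t)=t^La$ has solutions in $U_t$, and none of them has $(z,t)\in\Sigma$. A definable selection of these solutions is the required path.

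(b) Apply (a) with $U_t:=\mathbb B(\zeta(t),t)$, where $\zeta$ is the given path. The hypothesis holds by the inverse function theorem. □

### 4.2 A regular path of the tree system

**Proposition 1** *For every test function $W$ and every box $Q$ there is $b\in\mathbb Q[t]^d$ such that $P_{W,Q}(z)-b(t)$ has a regular path whose first $n$ components converge to a minimizer of $\max_{u\in Y}W(\cdot,u)$ over $Q$.*

*Proof* Put $w_r:=w$ and, for $j=r,\dots,1$,

$$w_{j-1}(y):=\sigma_j\max_{\xi\in[\alpha_j,\beta_j]}\sigma_jw_j(y,\xi),\qquad y\in\mathbb R^{j-1}.$$

Each $w_j$ is definable and uniformly continuous. It does not change when its argument is projected onto $Q_j:=\prod_{i\le j}[\alpha_i,\beta_i]$. On $Q$ we have $w_n=\max_{u\in Y}W(\cdot,u)$, and the number $w_0$ is the minimum of this function.

Let $P^k$ be the map defined by (2) with $k$ and $w_k$ in place of $r$ and $w$. We prove the following claim for $k=0,\dots,r$.

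*Claim. For some rational polynomial vector $b$, the map $P^k-b(t)$ has a regular path at whose limit $y_{0^j}\in Q_j$ and $w_j(y_{0^j})=w_0$ for all $j\le k$.*

The case $k=r$, $j=n$ is the proposition. For $k=0$ there are no unknowns and nothing to prove. Suppose the claim holds for some $k<r$, with path $\zeta$. We call the unknowns $z$ and the equations of $P^k$ *old*; if $k=0$, all statements about them are void. Below, $\omega$ ranges over the words of length $k$, and $\sigma:=\sigma_{k+1}$, $\beta:=\beta_{k+1}$.

*Step 1: moving the path.* Let $\mu(y)$ be the largest maximizer of $\sigma w_{k+1}(y,\cdot)$ on $[\alpha_{k+1},\beta]$. Then

$$w_k(y)=w_{k+1}(y,\mu(y)).$$

The function $\mu$ is definable, hence continuous outside a closed thin set $S_0\subset\mathbb R^k$. Each map $z\mapsto y_\omega$ is a projection onto $k$ distinct coordinates. So the points $z$ with $y_\omega\in S_0$ for some $\omega$ form a thin set. By Lemma 2(b) we may assume, after changing $b$, that $\zeta$ avoids this set. The limit of $\zeta$ is unchanged.

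The system $P^{k+1}$ has the new unknowns $z_{\omega0},z_{\omega1}$. Its new components are $z_{\omega1}-z_{\omega0}$ and

$$E_\omega:=\sigma\big(w_{k+1}(y_\omega,z_{\omega0})-w_{k+1}(y_\omega,z_{\omega1})\big)+\max\{0,z_{\omega1}-\beta\}.$$

Its remaining components, denoted by $\tilde P$, arise from $P^k$ by replacing each $w_k(y_\omega)$ with $w_{k+1}(y_\omega,z_{\omega0})$.

Define a uniformly bounded definable family $U_t$ by the inequalities

$$\|z-\zeta(t)\|\le t,\qquad |z_{\omega i}-\mu(y_\omega)|\le t\quad\text{for all }\omega\text{ and }i=0,1.$$

Let $b(t,h,\eta)$ be the right-hand side that assigns $b(t)$ to $\tilde P$, $h$ to every $z_{\omega1}-z_{\omega0}$, and $\eta$ to every $E_\omega$.

*Step 2: solving the enlarged system.* We show that, for each small $t$,

$$\exists\bar h>0\ \ \forall h\in(0,\bar h)\ \ \exists\bar\eta>0\ \ \forall\eta\in(0,\bar\eta):\qquad b(t,h,\eta)\in\operatorname{int}P^{k+1}(U_t).\tag{5}$$

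Fix $t$ and let $J:=J_zP^k(\zeta(t))$. Choose $\rho\in(0,t]$ so small that on $D:=\mathbb B(\zeta(t),\rho)$ all functions $z\mapsto\mu(y_\omega)$ are continuous and

$$\|z-\zeta(t)-J^{-1}(P^k(z)-b(t))\|\le\rho/2 .$$

Put $\epsilon:=\rho/(4\|J^{-1}\|)$. For $h>0$, $h_\omega\in[h/2,2h]$ and $\tau_\omega\in[0,1]$, substitute

$$z_{\omega0}=\mu(y_\omega)-\tau_\omega h_\omega,\qquad z_{\omega1}=z_{\omega0}+h_\omega .$$

By uniform continuity of $w_{k+1}$, there is $\bar h\in(0,t/2]$ such that $\|\tilde P-P^k\|\le\epsilon$ after this substitution whenever $h<\bar h$. Fix such an $h$. For $z\in D$, the resulting points lie in $U_t$.

If $\tau_\omega=1$, then $z_{\omega1}=\mu(y_\omega)$, so $E_\omega\le0$.

If $\tau_\omega=0$, then $z_{\omega0}=\mu(y_\omega)$, and both terms of $E_\omega$ are nonnegative. The second is positive if $z_{\omega1}>\beta$. Otherwise the first is positive, because $\mu(y_\omega)$ is the largest maximizer. By continuity and compactness there is $\bar\eta>0$ such that $E_\omega\ge\bar\eta$ whenever $\tau_\omega=0$, $z\in D$ and $h_\omega\in[h/2,2h]$.

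Now take any $b'\in\mathbb B(b(t),\epsilon)$, $h_\omega\in[h/2,2h]$ and $\eta_\omega\in(0,\bar\eta)$. The map

$$(z,\tau)\mapsto\Big(z-J^{-1}(\tilde P-b'),\ \big(\Pi_{[0,1]}(\tau_\omega+E_\omega-\eta_\omega)\big)_\omega\Big)$$

is continuous on $D\times[0,1]^{2^k}$. It maps this set into itself, since its first block lies within $\rho/2+\rho/4+\rho/4$ of $\zeta(t)$. By Brouwer's theorem it has a fixed point. The bounds on $E_\omega$ exclude $\tau_\omega=0$ and $\tau_\omega=1$ there. Hence the fixed point satisfies

$$\tilde P=b',\qquad z_{\omega1}-z_{\omega0}=h_\omega,\qquad E_\omega=\eta_\omega .$$

These right-hand sides fill a neighborhood of $b(t,h,\eta)$ for each $\eta\in(0,\bar\eta)$. This proves (5).

*Step 3: choosing polynomial right-hand sides.* The supremum of the numbers $\bar h\le1$ admissible in (5) is a positive definable function of $t$. By (F4) we may take $h=t^{L_1}$ for some integer $L_1\ge1$ and small $t$. With this choice, the same argument allows $\eta=t^{L_2}$.

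Lemma 2(a), applied to $P^{k+1}-b(t,t^{L_1},t^{L_2})$, now yields a rational polynomial right-hand side and a regular path in $U_t$. Along this path the old unknowns have the same limit as $\zeta$. Moreover, $z_{\omega0}-\mu(y_\omega)\to0$. Thus the limit of $z_{\omega0}$ lies in $[\alpha_{k+1},\beta]$, and

$$w_{k+1}(y_\omega,z_{\omega0})-w_k(y_\omega)\to0 .$$

Taking $\omega=0^k$ proves the claim for $k+1$. □

### 4.3 Following a regular path

**Lemma 3** *Let $\zeta$ be a regular path of $H$. There are integers $c,\ell_0\ge1$ with the following property. If $\ell\ge\ell_0$, $0<s\le2^{-\ell}$, $t=s^c$ and $\|z-\zeta(t)\|\le t^\ell$, then $A$ is nonsingular and*

$$\|\mathcal E(z,s)-\zeta(t^2)\|\le t^{2\ell}.$$

*Proof* By (F4) there are $c$, $\rho>0$ and $M\ge1$ such that $\chi(s):=\zeta(s^c)$ extends holomorphically to a neighborhood of the disc $|s|\le2\rho$, with $\|\chi\|\le M$ on the disc.

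Put $J:=J_zH(\zeta(t),t)$. For each small $t$, the following statements hold for all sufficiently large $\Lambda$:

- $\|J^{-1}\|\le\Lambda$;
- $\|\zeta(t')-\zeta(t)\|\le\Lambda(t-t')$ for $t/2\le t'\le t$;
- whenever $\|y-\zeta(t)\|+|t'-t|\le1/\Lambda$, the map $H$ is $C^2$ near $(y,t')$ and
$$\|J_zH(y,t')-J\|\le\Lambda\big(\|y-\zeta(t)\|+|t'-t|\big).$$

The infimum of these $\Lambda$ is definable in $t$. So we may take $\Lambda=t^{-q}$ for a fixed integer $q\ge1$ and small $t$. Choose $\ell_0\ge6q+2$ so large that this applies to all $t\le2^{-\ell_0}$ and that the hypotheses imply

$$s\le\rho,\qquad t\le\min\Big\{\frac1{10},\ \frac1c,\ \frac1{2\sqrt d},\ \frac{\rho^{3c}}{2M}\Big\}.$$

With $h=t^\ell$ we then have $10\Lambda^3h\le t^{\ell-3q-1}\le h^{1/2}$.

*The Newton steps.* We have $0\le t-s_j^c\le cth\le h\le t/2$, and so $\|\chi(s_j)-\zeta(t)\|\le\Lambda h$. Hence $z$ lies in $D_j:=\mathbb B(\chi(s_j),2\Lambda h)$. Every $y\in D_j$ satisfies

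$$\|y-\zeta(t)\|+|s_j^c-t|\le4\Lambda h\le1/\Lambda,$$

which gives $\|J_zH(y,s_j^c)-J\|\le4\Lambda^2h$.

Each column of $A$ is an average of the corresponding column of $J_zH(\cdot,t)$ over a segment within distance $2h$ of $\zeta(t)$. Therefore $\|A-J\|\le2\sqrt d\,\Lambda h\le\Lambda^2h$. Since $\Lambda^3h\le1/2$, the matrix $A$ is nonsingular and $\|A^{-1}\|\le2\Lambda$.

The map $y\mapsto y-A^{-1}H(y,s_j^c)$ fixes the center of $D_j$. Its Lipschitz constant on $D_j$ is at most $2\Lambda\cdot5\Lambda^2h\le h^{1/2}$. After $6p$ applications we get

$$\|y^j-\chi(s_j)\|\le h^{3p}.$$

*The extrapolation.* The nodes $s_j$ have spacing $sh/p$, and $|s^2-s_j|\le s$. The absolute values of their Lagrange polynomials at $s^2$ thus sum to at most

$$\sum_{j=0}^{p-1}\frac{(p/h)^{p-1}}{j!\,(p-1-j)!}=\frac{(2p/h)^{p-1}}{(p-1)!}\le(6/h)^p\le h^{-2p}.$$

So the errors in the $y^j$ contribute at most $h^p\le h^2/2$.

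Cauchy's estimate gives $\|\chi^{(p)}\|/p!\le M\rho^{-p}$ on $[0,s]$. The error at $s^2$ of interpolating the exact values $\chi(s_j)$ is therefore at most

$$M(s/\rho)^p=h^2M\,(t/\rho^{3c})^\ell\le h^2/2 .$$

Since $\chi(s^2)=\zeta(t^2)$ and $h^2=t^{2\ell}$, the lemma follows. □

**Proposition 2** *Suppose that, for some $(P,W)\in\mathcal F$ and $b\in\mathbb Q[t]^d$, the map $P-b$ has a regular path whose first $n$ components converge to a point $x^*\in\mathcal S(W)$. Then Newton Method IV has a last, infinite run. Its iterates satisfy (4) and converge to a point $\hat x\in\mathcal S(W')$, where $W'$ is the test function of that run.*

*Proof* We first exhibit a guess that is never abandoned. By Lemma 2(b) we may assume that the first $n$ components $x(t)$ of the path $\zeta$ differ from $x^*$. By (F4),

$$x(t)=x^*+vt^\gamma+o(t^\gamma)$$

with $v\ne0$ and rational $\gamma>0$.

Take $c$ from Lemma 3, let $\ell\ge\max\{\ell_0,\gamma+1\}$, and put $t_k:=2^{-c\ell2^k}$. Choose a rational $z^0$ with $\|z^0-\zeta(t_0)\|\le t_0^\ell$. By Lemma 3, all steps are well defined and $\|z^k-\zeta(t_k)\|\le t_k^\ell$ for all $k$.

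Since $t_{k+1}=t_k^2$ and $t_k\le2^{-\ell}$, it follows that, for large $\ell$ and all $k\ge0$, both $\|x^k-x^*\|$ and $\delta_k$ lie between $\frac12\|v\|t_k^\gamma$ and $2\|v\|t_k^\gamma$. Hence, for large $\ell$,

$$\delta_0\le2\|v\|2^{-\gamma\ell}\le\frac1{4\ell}=\ell\,\delta_{-1}^2,\qquad \delta_{k+1}\le\frac8{\|v\|}\,\delta_k^2\le\ell\,\delta_k^2 .$$

The maximum of $W$ on $\mathbb B(x^*,2\|v\|t^\gamma)\times Y$ is definable in $t$ and tends to zero. By (F4) it is at most $t^\alpha$ for some $\alpha>0$ and small $t$. For large $\ell$ this gives $W(x^k,u^k)\le t_k^\alpha\le2^{-k}$. So this guess passes all tests.

Only finitely many guesses precede it. The method therefore enters an infinite run, with this guess or an earlier one.

Consider any infinite run. The first test in (3) gives $\ell\delta_k\le2^{-2^{k+1}}$ and $\delta_{k+1}\le\delta_k/4$ for $k\ge0$. Thus $x^k$ converges to some $\hat x$, and

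$$\tfrac23\delta_k\le\|x^k-\hat x\|\le\tfrac43\delta_k .$$

Consequently

$$\|x^{k+1}-\hat x\|\le\tfrac43\ell\,\delta_k^2\le3\ell\,\|x^k-\hat x\|^2.$$

Finally, every $u\in Y$ is the limit of a subsequence of $\{u^k\}$. The second test in (3) and continuity give $W'(\hat x,u)=0$. □

*Proof of Theorem 1* Choose a rational box $Q\subset O$ that contains a solution. By Lemma 1, $\mathcal S(W_{Q,\kappa})\neq\emptyset$ for some $\kappa$. For this test function, the minimizers in Proposition 1 belong to $\mathcal S(W_{Q,\kappa})$, so Proposition 2 applies. By Lemma 1 again, $\hat x$ is a solution in $O$.

The abandoned runs take a finite amount of work that does not depend on $\varepsilon$. In the last run the work per iteration is bounded and $\|x^k-\hat x\|\le\frac43\,2^{-2^{k+1}}$. This gives the operation count. □

*Proof of Theorem 2* By (F1), the first derivatives of the data are subanalytic. Hence $W_Q$ is a test function, and $\mathcal S(W_Q)=Z\cap Q$. Choose a rational box $Q\subset O$ that meets $Z$, and apply Propositions 1 and 2. □

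### 4.4 Two cases with small linear systems

Proposition 2 allows any family with a suitable regular path. We first show that twice differentiable data permit linear systems of the same order as in [13].

**Theorem 3** *In the setting of Theorem 2, let the data be twice continuously differentiable. Then its convergence statement holds for a family $\mathcal F$ with $d=n+m$ that uses first and second derivatives of the data.*

*Proof* Write $z=(x,\lambda)$. The Fischer–Burmeister merit function

$$\Psi(z):=\|\mathbf L(z)\|^2+\sum_i\Big(\sqrt{g_i(x)^2+\lambda_i^2}+g_i(x)-\lambda_i\Big)^2$$

is continuously differentiable [14] and subanalytic, and it vanishes exactly on $Z$. Let $\mathcal F$ consist of the pairs $(P,W_Q)$ with

$$P(z,t):=\nabla\Psi(\Pi_Qz)+t(z-a),$$

where $Q\subset O$ is a rational box and $a\in\mathbb Q^d$.

Take $\bar z\in Z\cap O$. Choose $\epsilon>0$, $Q$ and $a$ with $\mathbb B(\bar z,4\epsilon)\subset Q$ and $\|a-\bar z\|\le\epsilon$. For $a'\in\mathbb B(a,\epsilon)$, let $z$ be a global minimizer of $\Psi+\frac t2\|\cdot-a'\|^2$. Comparison with $\bar z$ gives $\Psi(z)\le2t\epsilon^2$ and $\|z-a'\|\le2\epsilon$. Hence $z\in Q$, and stationarity gives $P(z,t)=t(a'-a)$.

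Thus Lemma 2(a) applies with $U_t:=\{z\in Q:\Psi(z)\le2t\epsilon^2\}$. The resulting path converges to a point of $Z\cap Q$, and Proposition 2 completes the proof. □

The second case concerns nonsmooth convex games. Let the constraints consist of bounds $x^\nu\in C_\nu$, where $C:=\prod_\nu C_\nu$ is a known box, and of finitely many inequalities $g_i(x)\le0$. Suppose the $i$-th inequality is imposed on the players in a nonempty set $N_i$. Let $g_i(y;x)$ be the value of $g_i$ when these players use their blocks of $y$ and the others use their blocks of $x$. Put

$$K(x):=\{y\in C: g_i(y;x)\le0\ \text{ for all }i\}.$$

**Assumption C** All functions $\theta_\nu(\cdot,x^{-\nu})$ and $g_i(\cdot\,;x)$ are convex. On $C$, the map $K$ has nonempty values and is lower semicontinuous.

If all $N_i$ are singletons, this is the setting of Arrow and Debreu [1] with convex costs. If every $N_i$ contains all players, then $K$ is constant and we obtain Rosen's setting [25].

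**Theorem 4** *Under Assumptions A and C the GNEP is solvable, and the conclusions of Theorem 1 with $O=\mathbb R^n$ hold for a family $\mathcal F$ with $d=n$ that uses only values of the data.*

*Proof* We use the penalized function of Nikaido–Isoda type [24]

$$\psi(y):=\sum_\nu\theta_\nu(y^\nu,x^{-\nu})+t^{-1/2}\sum_i\max\{0,g_i(y;x)\},$$

suppressing its dependence on $x\in C$ and $t\in(0,1)$. It is convex in $y$. Let $D_h(y)$ be the vector with components $(\psi(y+he_i)-\psi(y))/h$.

*The family.* In the spirit of gradient sampling [3], we average difference quotients taken at nearby points. Given an integer $L\ge1$ and rational vectors $v_1,\dots,v_{n+2}\in\mathbb B(0,1)$, put

$$h:=t^L,\qquad y_j:=x+tv_j,\qquad\epsilon_j:=\|D_h(y_j)-D_{-h}(y_j)\| .$$

Let the weights $\pi_j$ be proportional to $1/(t+\epsilon_j)$ and sum to one. Then

$$\sum_j\pi_j\epsilon_j\le(n+2)\big(t+\min_j\epsilon_j\big).\tag{6}$$

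With $x:=\Pi_Cz$, define

$$F:=\sum_j\pi_jD_h(y_j),\qquad T(z,t):=\Pi_C(x-F),\qquad P(z,t):=z-T(z,t).$$

These maps are continuous and definable. Let $\mathcal F$ consist of all pairs $(P,W_{Q,\kappa})$ with such a map $P$, a rational box $Q$ and $\kappa\ge1$.

*Choice of the parameters.* Consider the tuples $(x,t,v_1,\dots,v_{n+2})$, with real $v_j\in\mathbb B(0,1)$, for which $\psi$ is nondifferentiable at every $y_j$. A convex function is differentiable almost everywhere. By (F2), these tuples form a definable set of dimension at most

$$n+1+(n+2)(n-1)<n(n+2).$$

Its projection onto the $v$-variables is thin. Fix rational $v_j\in\mathbb B(0,1)$ outside this projection. Then, for every $(x,t)$, the function $\psi$ is differentiable at some $y_j$.

Fix $t$ and regard $h\in(0,1]$ as free. The function $\min_j\epsilon_j$ is continuous in $x$, and by convexity it decreases to zero as $h\downarrow0$. By Dini's theorem it is at most $t$ on all of $C$ for small $h$. The supremum of these $h$ is positive and definable in $t$. By (F4) we can therefore fix $L$ such that $\min_j\epsilon_j\le t$ on $C$ for $h=t^L$ and small $t$.

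*The path and its limit.* Put $U_t:=\{z:\|P(z,t)\|\le t\}$. These sets are uniformly bounded. Brouwer's theorem, applied to $T(\cdot,t)+b'$ for $\|b'\|\le t$, shows that $P(U_t,t)=\mathbb B(0,t)$. By Lemma 2(a), a rational polynomial perturbation of $P$ has a regular path with $\zeta(t)\in U_t$. Its limit $x^*$ lies in $C$. We show that $x^*$ is a solution.

Let $x:=\Pi_C\zeta(t)$, $y^+:=T(\zeta(t),t)$ and $\Delta:=\operatorname{diam}C$. Then $\|x-y^+\|\le t$. For $y\in C$, the projection inequality gives

$$F^\top(y-y^+)\ge(x-y^+)^\top(y-y^+)\ge-t\Delta .$$

Since $\psi$ is convex and bounded by $O(t^{-1/2})$ on $C+\mathbb B(0,3)$, it has a Lipschitz constant $\Lambda=O(t^{-1/2})$ on $C+\mathbb B(0,2)$, uniformly in $x\in C$. Every subgradient of $\psi$ at $y_j$ lies componentwise between $D_{-h}(y_j)$ and $D_h(y_j)$. As $\|y_j-x\|\le t$ and $\|y_j-y^+\|\le2t$, the subgradient inequality yields

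$$\psi(y)\ge\psi(x)+D_h(y_j)^\top(y-y^+)-\Delta\epsilon_j-3\Lambda t .$$

Averaging with the weights $\pi_j$ and using (6), we obtain

$$\psi(x)\le\psi(y)+O(t^{1/2})\qquad\text{uniformly in }y\in C.\tag{7}$$

Take $y^*\in K(x^*)$ and let $t\downarrow0$ along a sequence. By lower semicontinuity we can use in (7) points $y\in K(x)$ that tend to $y^*$. Their penalty terms vanish. It follows that $x^*$ is feasible and that

$$\sum_\nu\theta_\nu(x^*)\le\sum_\nu\theta_\nu(y^{*,\nu},x^{*,-\nu}).$$

A feasible deviation of one player from $x^*$ produces a point $y^*\in K(x^*)$, and by this inequality it does not lower that player's cost. So $x^*$ is a solution. Lemma 1 and Proposition 2 now give the conclusions as in the proof of Theorem 1. □

## 5 Application to a model for internet switching

Consider the quality of service model of [13, Sect. 5.3]. User $\nu$ sends an amount $x^\nu$ to a buffer of capacity $B$ and has the cost $x^\nu/B-x^\nu/\mathcal X$, where $\mathcal X:=\sum_\mu x^\mu$. The first user is subject only to $0\le x^1\le M$. The others are subject to $x^\nu\ge l_\nu\ge0$ and $\mathcal X\le\bar B$. In [13], the error bound is verified at the strictly complementary solutions of this game.

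We add to each cost a continuous piecewise linear tariff $\tau_\nu(x^\nu)$, so that the data are in general no longer differentiable. Assume that $l:=l_2+\dots+l_N$ satisfies $0<l<\bar B$. All feasible points and all feasible deviations from them lie in

$$C:=[0,M]\times\prod_{\nu\ge2}[l_\nu,\bar B].$$

On $C$, the cost of user $\nu$ equals

$$x^\nu/B-1+\max\{0,\mathcal X-x^\nu\}\,\varphi(\mathcal X)+\tau_\nu(x^\nu),$$

where $\varphi(s):=1/s$ for $s\ge l$ and $\varphi$ is continued by its tangent for $s<l$. This formula defines a continuous semialgebraic function on $\mathbb R^N$. Using it, and adding the bounds that define $C$, does not change the solutions.

Theorem 1 therefore applies whenever the game has a solution. This includes nonconvex tariffs, such as volume discounts.

Suppose in addition that the tariffs are convex and $M+l<\bar B$. Then each cost is convex in its user's variable, and

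$$K(x)=\{y\in C: x^1+y^2+\dots+y^N\le\bar B\}.$$

For every $x\in C$, the point $(0,l_2,\dots,l_N)$ satisfies this inequality strictly. Taking convex combinations with it shows that $K$ is lower semicontinuous. So Assumption C holds. By Theorem 4 a solution exists, and Q-quadratic convergence is obtained with linear systems of order $N$, whether or not strict complementarity holds.

## 6 Conclusions

For continuous subanalytic games that are player convex or have a known bound on the diameters of their feasible sets, solvability is enough for Q-quadratic convergence to an equilibrium from function values. For continuously differentiable subanalytic data, the conclusion of [13, Theorem 5] can likewise be reached without strict complementarity or an error bound.

These results are asymptotic. The method cannot recognize that its current run is the last one, and we have no bounds for the parameters $c$ and $\ell$. It would be useful to know whether the work per iteration can be bounded in terms of the dimensions alone. Another open question is whether a system of polynomial order can replace the tree system for general nonsmooth nonconvex games.
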